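# Defending Elections with Overlapping Channels: How Much Extra Budget Does Near-Optimality Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the election defense game of Wilder and Vorobeychik, an attacker spreads misinformation over advertising channels and a defender protects some of them. For overlapping audiences, their algorithm loses a factor of 2 and enlarges the defender's budget logarithmically. We determine, up to constant factors, how much budget a near-optimal defense requires. If every voter is adjacent to at most $d$ channels, multiplying the budget by $O(d/\delta)$ permits a $(1+\delta)$-approximation in polynomial time, even though the value of the game is APX-hard. Unless P = NP, a factor of $\Omega(d/\delta)$ is necessary for every fixed $d\ge2$ and sufficiently small $\delta$. The algorithm extends to stochastic and asymmetric uncertainty about voter preferences, with a small additive error if the prior must be sampled. Adversarial uncertainty is harder. With $n$ voters and a budget factor as large as $n^{1/3}$, the ratio stays bounded away from 1 for $d=2$ unless P = NP. For unrestricted $d$, no constant ratio is possible under the Almost-Exponential Time Hypothesis.

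## 1 Introduction

A platform that wants to shield an election from false stories can monitor only some of the channels that carry them. Wilder and Vorobeychik (2019) model this as a zero-sum game and study two kinds of population. When each voter follows one channel, they obtain an approximation scheme. When voters follow arbitrary sets of channels, they obtain loss at most $2\tau+\epsilon$, where $\tau$ is the optimal loss. To do so, they multiply the defender's budget by about $\ln(n/\epsilon)$ for $n$ voters.

Between these extremes are populations in which each voter follows a few channels. One might expect near-optimal defense to be out of reach there. With two channels per voter, it is already NP-hard to estimate closely how much damage the attacker can do against a given defense. A larger budget does not help with that estimate.

This suggests the question: *can a moderately larger budget buy a near-optimal defense that the defender cannot evaluate, and how large must that budget be?* Let $d$ be the largest number of channels adjacent to a voter, and let $\alpha$ be the factor by which the budget grows. We prove the following.

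1. For $\alpha\ge52d$, a polynomial-time algorithm achieves ratio $1+52d/\alpha$. There is no additive error, and neither the ratio nor the budget factor depends on $n$.

2. For $d\ge2$ and $1\le\alpha\le n^{1/3}$, no polynomial-time algorithm achieves ratio $1+c\min\{1,d/\alpha\}$ unless P = NP, where $c>0$ is an absolute constant. Hence the best ratio is $1+\Theta(d/\alpha)$ for $52d\le\alpha\le n^{1/3}$.

3. The algorithm extends to *stochastic* and *asymmetric* uncertainty, with an additive error only when the prior must be sampled. Under *adversarial* uncertainty with $\alpha\le n^{1/3}$, the ratio cannot approach 1 even for $d=2$, unless P = NP. For unrestricted $d$ it cannot be constant, unless 3SAT with $L$ clauses is solvable in time $2^{O(L^{0.9})}$. Barring such a 3SAT algorithm, the factor of 2 that Wilder and Vorobeychik state for their robust problem is unattainable.

## 2 Problem Formulation

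A bipartite graph joins a set $C$ of $m$ channels to a set $V$ of $n$ voters. Its *overlap* $d$ is the maximum degree of a voter. Each edge $uv$ has a rational attack probability $p_{uv}$ and a rational immunization probability $q_{uv}$. Both are zero on non-edges. We set $\theta_v=1$ if $v$ initially opposes the attacker's candidate, and $\theta_v=0$ otherwise.

The attacker selects a set $S$ of at most $k_a$ channels, and the defender selects a set $D$ of at most $k_d$ channels, where $k_a,k_d\ge1$. For $z\in[0,1]^C$, define
$$r_v(S)=1-\prod_{u\in S}(1-p_{uv}),\qquad s_v(z)=\prod_{u\in C}(1-q_{uv}z_u).$$
We identify a set with its indicator vector, so $s_v(D)$ is the probability that $D$ leaves $v$ unimmunized. A mixed strategy $\sigma$ affects the game only through its *exposure vector* $s^\sigma=\mathbb E_{D\sim\sigma}[s(D)]$. For $s\in[0,1]^V$, let
$$F(s,S)=\sum_{v}\theta_vs_vr_v(S),\qquad h(s)=\max_{|S|\le k_a}F(s,S).$$
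Thus $F$ is the expected number of switched votes. The *loss* of $\sigma$ is $h(s^\sigma)$, and $\tau$ is the least loss attainable with budget $k_d$.

Fix an optimal strategy, with exposure vector $s^*$. Its vector $y^*$ of marginal protection probabilities lies in
$$Y=\Big\{y\in[0,1]^C:\sum_uy_u\le k_d\Big\}.$$

Algorithms are deterministic and output explicit distributions. An algorithm has *budget factor* $\alpha$ if every set in its output has at most $\alpha k_d$ channels. It has *ratio* $\rho$ if its loss is at most $\rho\tau$, where $\tau$ always refers to the original budget. In the lower bounds, $d$ and $\alpha$ may be constants or polynomial-time computable functions of $n$, and conditions on them need hold only for large $n$. We write $t^+=\max\{t,0\}$ and use $\wedge$ for the coordinatewise minimum.

## 3 Related Work

Two lines of work are relevant. The first concerns defense against an optimizing attacker. Besides their bicriteria algorithm, Wilder and Vorobeychik (2019) prove hardness by a reduction from maximum coverage. That reduction does not address a defender with a much larger budget. For general convex–submodular minimax problems, Adibi, Mokhtari, and Hassani (2022) show that $e/(e-1)$ is the optimal ratio. Wang and Wang (2026) obtain ratio 2, without extra budget, for a different coverage game on graphs. Both of these approaches pay for approximating the attacker's problem, which ours avoids. Trade-offs between $1+\delta$ and $1+1/\delta$ are known in interdiction when the inner problem is tractable (Burch et al. 2003; Chestnut and Zenklusen 2017). We know of no earlier approximation scheme for the present game with $d\ge2$.

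The second line concerns coverage with bounded frequencies. This problem is APX-hard at frequency 2 (Petrank 1994), so the value of our game is APX-hard at $d=2$, as one sees by taking $q\equiv0$. Nevertheless, near-optimal solutions can be found among the largest sets. This observation underlies parameterized algorithms of Marx (2008), Skowron and Faliszewski (2017), and Manurangsi (2019). Lemma 2 below is a lossless variant of the replacement argument in that literature.

We also borrow several tools. Our initial defense uses cuts in the style of the knapsack-cover method of Carr et al. (2000). Our rounding combines pipage rounding (Ageev and Sviridenko 2004) with the decomposition of Carr and Vempala (2002). Our reductions enforce consistency with expanders, as in Papadimitriou and Yannakakis (1991). They prune a search tree as in the study of membership comparable sets (Ogihara 1995; Beigel, Kummer, and Stephan 1995).

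## 4 Nondisjoint populations

We begin with the limit on what extra budget can achieve.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $1\le\alpha\le n^{1/3}$. Unless P = NP, no polynomial-time algorithm with budget factor $\alpha$ guarantees loss at most*
$$\big(1+c\min\{1,d/\alpha\}\big)\tau+1$$
*on instances of overlap at most $d$. This holds even if $k_d=1$, $\theta\equiv1$, and all $p_{uv},q_{uv}\in\{0,1\}$.*

The reduction presents the defender with $\Theta(\alpha)$ possible threats, each of which is stopped by one guard channel. Only one threat is real, and identifying it is hard. Overlap $d$ lets up to $d-1$ threats share one region of the electorate. For $\alpha\ge d$ there are then only $O(\alpha/d)$ regions, so missing the real threat raises the loss by an $\Omega(d/\alpha)$ fraction. The construction uses the model's freedom to set $p_{uv}\ne q_{uv}$.

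The matching algorithm starts from a coarse defense, which fixes the scale of the problem.

**Lemma 1.** *In polynomial time, one can find a set $H_0$ of at most $2dk_d$ channels and a number $U$ such that $h(s(H_0))\le U\le4\tau$.*

Two obstacles stand in the way of improving this defense. First, we cannot approximate $h$ closely, so we need tractable quantities that control *differences* between values of $h$. Second, we must make those differences small relative to the unknown vector $s^*$.

For the first obstacle, let $a_u(s)=F(s,\{u\})$ be the damage that channel $u$ does alone. Define the total *excess* above a level $\mu$, and the *reserve price*, by
$$\Phi(s,\mu)=\sum_{u\in C}\big(a_u(s)-\mu\big)^+,\qquad \lambda(s)=\min\{\mu\ge0:\Phi(s,\mu)\le dU\}.$$
Every unused unit of the attacker's budget is worth at least the reserve price.

**Lemma 2.** *If $h(s)\le U$ and $|S|\le k_a$, then $F(s,S)+(k_a-|S|)\lambda(s)\le h(s)$.*

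Against the optimal defense, the attacker can therefore abandon any channel whose damage has fallen below the reserve price and collect that price instead. So the optimal defense can outperform ours only by lowering the price or by removing excess above it.

**Lemma 3.** *Suppose that $s^2\le s^1$ and $h(s^1)\le U$, and let $\mu=\lambda(s^1)$. For every $s'\in[0,1]^V$,*
$$h(s^2)\le h(s')+k_a\big[\lambda(s^1)-\lambda(s^1\wedge s')\big]+\big[\Phi(s^2,\mu)-\Phi(s^2\wedge s',\mu)\big].$$

For the second obstacle, we spend budget until a further $k_d$ channels would bring little improvement. We record spending in a vector $x\ge0$. Let $z(x)_u=1$ if $x_u\ge1$, and $z(x)_u=x_u/2$ otherwise. Write $s[x]=s(z(x))$.

Call $\Psi:[0,1]^V\to\mathbb R_{\ge0}$ *admissible* if it is nondecreasing and its epigraph is the projection of a polyhedron with an explicit polynomial-size description. Admissible functions are convex. Both $\lambda$ and $\Phi(\cdot,\mu)$ are admissible, as one sees by introducing a variable for each positive part.

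**Lemma 4.** *Given $x\ge0$, an admissible $\Psi$, and an integer $R\ge1$, a procedure $\mathrm{Saturate}(x,\Psi,R)$ returns $x'\ge x$ such that $\|x'\|_1\le\|x\|_1+Rk_d$ and*
$$\Psi(s[x'])-\Psi(s[x']\wedge s^*)\le\frac{3\Psi(s[x])}{R}.$$
*Its running time is polynomial in the input size and $R$.*

Finally, a fractional defense can be implemented without increasing any voter's exposure.

**Lemma 5.** *Given rational $z\in[0,1]^C$, one can find in polynomial time a distribution $\sigma$ on sets of size at most $\lceil\|z\|_1\rceil$ with $s^\sigma\le s(z)$.*

> **Algorithm 1: Defend$(\delta)$**
> 1. Compute $H_0$ and $U$ by Lemma 1. Set $x^0=\mathbf 1_{H_0}$ and $R=\lceil24/\delta\rceil$.
> 2. Set $x^1=\mathrm{Saturate}(x^0,\ k_a\lambda,\ R)$ and $\mu=\lambda(s[x^1])$.
> 3. Set $x^2=\mathrm{Saturate}(x^1,\ \Phi(\cdot,\mu),\ dR)$.
> 4. Return the distribution given by Lemma 5 for $z(x^2)$.

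**Theorem 2.** *For every $\delta\in(0,1]$, Algorithm 1 has ratio $1+\delta$ and budget factor at most $52d/\delta$. Its running time is polynomial in the input size and $1/\delta$.*

Together, Theorems 1 and 2 show that for fixed $d\ge2$ and $0<\delta\le c$, the budget factor needed for ratio $1+\delta$ in polynomial time is $\Theta(d/\delta)$, unless P = NP.

## 5 Preference uncertainty

We now turn to the three uncertainty models of Wilder and Vorobeychik. We write $F_\theta$ and $h_\theta$ to show the dependence on preferences. In each model, $\tau$ denotes the optimum of that model's loss.

### 5.1 Stochastic uncertainty

Here $\theta$ is random, its marginals are known, and neither player sees the draw. As Wilder and Vorobeychik observe, this amounts to replacing $\theta_v$ by $\Pr[\theta_v=1]$. Our proof of Theorem 2 allows any $\theta\in[0,1]^V$, so that theorem applies unchanged. Theorem 1 applies because known preferences are a special case.

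### 5.2 Asymmetric uncertainty

Here only the attacker sees the draw, so the loss is $\mathbb E_\theta[h_\theta(s^\sigma)]$. Theorem 1 again applies. For the upper bound, we keep a separate reserve price for each profile.

**Theorem 3.** *If the prior is an explicit list of profiles and probabilities, the guarantees of Theorem 2 hold under asymmetric uncertainty. Given only samples from the prior, budget factor $52d/\delta$ suffices for loss at most $(1+\delta)\tau+\epsilon$ with probability $1-\gamma$. The running time is then also polynomial in $1/\epsilon$ and $\log(1/\gamma)$.*

### 5.3 Adversarial uncertainty

Here the input includes a nominal profile $\hat\theta$ and an integer $\ell$. The loss is
$$\max\big\{h_\theta(s^\sigma):\theta\in\{0,1\}^V,\ \|\theta-\hat\theta\|_1\le\ell\big\}.$$
Minimizing it is Problem (2) of Wilder and Vorobeychik. The trade-off of Theorem 2 fails in this model.

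**Theorem 4.** *Consider adversarial uncertainty, with budget factor $1\le\alpha\le n^{1/3}$.*

*(a) There is an absolute constant $c'>0$ such that, unless P = NP, no polynomial-time algorithm guarantees loss at most $(1+c')\tau+1$ on instances of overlap 2.*

*(b) Suppose that 3SAT with $L$ clauses cannot be solved in time $2^{O(L^{0.9})}$. Then for every constant $\rho\ge1$, no polynomial-time algorithm guarantees loss at most $\rho\tau+1$ on instances of unrestricted overlap.*

The assumption in (b) follows from the Almost-Exponential Time Hypothesis (Manurangsi 2026, Hypothesis 3 and Lemma 4).

Under this assumption, part (b) contradicts the factor of 2 stated for Problem (2) in Theorem 10 of Wilder and Vorobeychik. Their argument represents a change of preference by an extra channel that converts the voter with certainty and cannot be blocked. This defines a different game. In Problem (2), a voter whose preference is changed to $\theta_v=1$ counts only if the attack also reaches that voter. The adversary must therefore choose channels and voters that are densely connected to each other, which is a densest subgraph problem.

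**Conclusion:** A budget factor of $O(d/\delta)$ lets the defender come within $1+\delta$ of optimal without accurately evaluating the attacker's best response. For fixed $d\ge2$ and small $\delta$, this rate is optimal unless P = NP. The guarantee survives uncertainty described by a prior, but under the same assumption it does not survive adversarial uncertainty. We have not optimized the constants.

## Appendix A: Hardness result

### Tools

A *formula* is a 3CNF formula with at most $L$ clauses. An *eliminator* receives $N\ge2$ formulas and outputs an index. If exactly one of the formulas is satisfiable, the output must not be its index.

**Lemma 6.** *Satisfiability of a formula can be decided with $O(LN)$ calls to an eliminator and $\mathrm{poly}(L,N)$ additional time.*

*Proof.* Maintain a list of fewer than $N$ restrictions of the formula, starting with the formula itself. For each of the at most $3L$ variables, replace every list entry by its two restrictions. Then, while the list has at least $N$ entries, run the eliminator on $N$ of them and delete the entry it names. A deletion never removes the last satisfiable entry. Once all variables are assigned, evaluate the remaining entries. ∎

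We use two standard results.

**Independent sets** (Papadimitriou and Yannakakis 1991; Arora et al. 1998). There are an integer $B$ and rationals $\beta,\xi>0$, with $0<\beta-4\xi<\beta+4\xi\le1$, for which the following holds. For any $M$ exceeding a fixed polynomial in $L$, a formula can be mapped in time $\mathrm{poly}(M)$ to a graph on $[M]$ of maximum degree at most $B$. Its independence number is at least $(\beta+4\xi)M$ if the formula is satisfiable, and at most $(\beta-4\xi)M$ otherwise. The usual statement does not prescribe $M$. To obtain exactly $M$ vertices, take as many disjoint copies of the graph as fit and add isolated vertices, which changes the independence ratio by $o(1)$.

**Expanders** (Hoory, Linial, and Wigderson 2006). There is a constant $\Delta$ such that, for every square $M$, one can construct in polynomial time a $\Delta$-regular multigraph $X$ on $[M]$ whose nontrivial eigenvalues have absolute value at most $\xi\Delta$. A fixed power of the Margulis graph suffices. Let $e(P,P')$ count the arcs from $P$ to $P'$, and let $\partial P$ be the set of all vertices with a neighbor in $P$. The mixing lemma and Tanner's bound give
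$$\Big|e(P,P')-\frac{\Delta|P||P'|}{M}\Big|\le\xi\Delta\sqrt{|P||P'|},\qquad |P|\le\Big(\frac{|P|}{M}+\xi^2\Big)|\partial P|.\tag{1}$$

**Lemma 7.** *Let $P$ be a union of disjoint subsets of $[M]$, each of size at most $(\beta-4\xi)M$, with no edge of $X$ between different subsets. Then $|P|\le\beta|\partial P|$.*

*Proof.* Suppose that $|P|>(\beta-2\xi)M$. Collect subsets until their total size first exceeds $\xi M$. That total is at most $(\beta-3\xi)M$, so the remaining subsets also contain more than $\xi M$ vertices. By the first part of (1), an edge joins the two collections, a contradiction. Hence $|P|/M+\xi^2\le\beta$, and the second part of (1) completes the proof. ∎

### Proof of Theorem 1

We turn an algorithm with the stated guarantee into a polynomial-time eliminator. Let $M$ be a sufficiently large square that is polynomial in $L$. Set $n=M^4$, and evaluate $d$ and $\alpha$ at this $n$. Put
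$$G=\min\{d-1,\lceil\alpha\rceil\},\qquad T=\Big\lceil\frac{\alpha}{\xi G}\Big\rceil,\qquad N=TG.$$
Since $G\ge\min\{d,\alpha\}/2$, we have
$$\alpha/N\le\xi,\qquad T\min\{1,d/\alpha\}\le3/\xi.\tag{2}$$
Map the $N$ input formulas to graphs $\Gamma_1,\dots,\Gamma_N$ on $[M]$. Divide the indices into $T$ *regions* of $G$ indices each. Within each region, assign distinct nonzero vectors $\nu_i\in\mathbb F_2^t$ to the indices, where $t=\lceil\log_2(G+1)\rceil$.

**Channels.** Each region has its own *default* channels $u_{0,a}$ for $a\in[M]$. It also has channels $u_{i,a}$ for each of its indices $i$ and each $a\in[M]$. In addition, there are $TM$ *spare* channels and $N$ *guards* $g_1,\dots,g_N$. Edges at guards have $(p,q)=(0,1)$, and all other edges below have $(p,q)=(1,0)$. Set $k_a=TM$, $k_d=1$, and $\theta\equiv1$.

**Voters.** We create blocks of identical voters and measure payoffs by weight. One unit of weight is $Q$ voters, where $Q$ is $2^t$ times the denominator of $\beta$. Each region has three types of shared blocks.

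1. For each index $i$ in the region and each edge $aa'$ of $\Gamma_i$, a block of weight 1 is adjacent to $u_{i,a}$ and $u_{i,a'}$.
2. For each ordered pair $(a,a')$ with $a,a'$ equal or adjacent in $X$, a block of weight 1 is adjacent to $u_{0,a'}$ and to $u_{i,a}$ for all $G$ indices $i$ in the region.
3. For each pair $a<a'$ adjacent in $X$ and each $w\in\mathbb F_2^t$, there is a block of weight $4/2^t$. For each index $i$ in the region, this block is adjacent to $u_{i,a}$ if $\langle w,\nu_i\rangle=1$, and to $u_{i,a'}$ otherwise.

These blocks give each channel an audience of weight at most $A=B+(\Delta+1)+2\Delta$. Add private voters to bring every non-guard channel, including the spares, to weight exactly $A$. Then add *prizes*. Each default channel receives a private block of weight $\beta$. Each $u_{i,a}$ with $i\ge1$ receives a block of weight 1 whose only other neighbor is $g_i$.

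The overlap is at most $G+1\le d$. The number of voters is $O(QNM)=O(\alpha^2M)=o(n)$. Pad to exactly $n$ voters using edges with $p=q=0$.

Say that two non-guard channels *conflict* if their common audience has weight at least 1. The following pairs within a region conflict, where $i,j\ge1$:

- $u_{i,a}$ and $u_{i,a'}$, if $aa'$ is an edge of $\Gamma_i$;
- $u_{0,a'}$ and $u_{i,a}$, if $a,a'$ are equal or adjacent in $X$;
- $u_{i,a}$ and $u_{j,a'}$ for $i\ne j$, if $a,a'$ are equal or adjacent in $X$.

In the last case, type 2 blocks handle $a=a'$. For $a\ne a'$, the vectors $\nu_i$ and $\nu_j$ are linearly independent, so the channels share a quarter of the $2^t$ type 3 blocks for that pair.

Suppose now that $i^*$ is the only satisfiable index, and put $\tau_0=(A+\beta)TM$.

**Protecting $g_{i^*}$ gives loss at most $\tau_0$.** Define the *surplus* of an attack $S$ as its payoff minus $A|S|$. Deleting a spare or a channel $u_{i^*,a}$ lowers the payoff by at most $A$. So does deleting a channel that conflicts with another member of $S$, because its audience has weight at most $A+1$ and weight at least 1 stays covered. These deletions do not lower the surplus. Perform them until none is possible.

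Fix a region, and let $I_i=\{a:u_{i,a}\text{ remains}\}$. For $i\ge1$, each nonempty $I_i$ is independent in the graph of an unsatisfiable formula, so $|I_i|\le(\beta-4\xi)M$. These sets are disjoint and have no $X$-edges between them. Let $P$ be their union. Then $I_0\cap\partial P=\emptyset$. By Lemma 7, the region's surplus is at most
$$\beta|I_0|+|P|\le\beta(M-|\partial P|)+|P|\le\beta M.$$
Summing over regions gives $\tau\le Ak_a+\beta TM=\tau_0$.

**Protecting $g_{i^*}$ with probability at most $\xi$ gives loss at least $\tau_0+3\xi M$.** Let $I$ be a maximum independent set of $\Gamma_{i^*}$. Attack the channels $u_{i^*,a}$ for $a\in I$, all default channels in the other regions, and $M-|I|$ spares. These $k_a$ channels have disjoint audiences. The payoff is therefore at least
$$ATM+\beta(T-1)M+(1-\xi)(\beta+4\xi)M\ge\tau_0+3\xi M.$$

**The eliminator.** Set $c=\xi^2/(3(A+\beta))$. By (2), the algorithm's loss is at most $\tau_0+\xi M+1<\tau_0+3\xi M$. It must therefore protect $g_{i^*}$ with probability greater than $\xi$. Its least protected guard has probability at most $\alpha/N\le\xi$. Outputting that guard's index gives an eliminator, and Lemma 6 yields P = NP. ∎

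## Appendix B: Initial defense and rounding

For every $H\subseteq C$ and every voter $v$,
$$s_v^*\ge s_v(H)\Big(1-\sum_{u\notin H}q_{uv}y_u^*\Big)^+.\tag{3}$$
Indeed, every set $D$ satisfies $s_v(D)\ge s_v(D\cup H)\ge s_v(H)(1-\sum_{u\in D\setminus H}q_{uv})$. Take expectations over the optimal strategy and use $s_v^*\ge0$.

We use the ellipsoid method in the following form (Grötschel, Lovász, and Schrijver 1988, Chapter 6). Suppose that, for every rational point, a polynomial-time procedure returns a linear inequality violated by that point, of encoding length polynomial in the instance size. Then in polynomial time one can collect an infeasible system of returned inequalities.

*Proof of Lemma 1.* Given $y\notin Y$, return a violated constraint of $Y$. Given $y\in Y$, let $H=\{u:y_u\ge1/(2d)\}$, so that $|H|\le2dk_d$. The function $F(s(H),\cdot)$ is monotone submodular. The greedy algorithm therefore finds a feasible attack $S$ with $F(s(H),S)\ge h(s(H))/2$ (Nemhauser, Wolsey, and Fisher 1978).

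Put $w_v=\theta_vs_v(H)r_v(S)$ and $W=\sum_vw_v$. If $W=0$, stop with $H_0=H$ and $U=0$. Otherwise, return the following inequality in $y'$:
$$\sum_vw_v\sum_{u\notin H}q_{uv}y'_u\ge W/2.\tag{4}$$
The point $y$ violates (4), because each inner sum has at most $d$ nonzero terms, each smaller than $1/(2d)$.

The collected system is infeasible and $y^*\in Y$, so $y^*$ violates one of the inequalities (4). For that inequality, (3) gives
$$\tau\ge F(s^*,S)\ge\sum_vw_v\Big(1-\sum_{u\notin H}q_{uv}y^*_u\Big)>W/2.$$
Choose the call with the smallest $W$, and output its set $H$ together with $U=2W$. Then $h(s(H))\le U\le4\tau$. ∎

*Proof of Lemma 5.* For $w\ge0$, the function $z\mapsto w\cdot s(z)$ is nonincreasing. It is also concave along any line that raises one coordinate and lowers another at the same rate, since its restriction to that line is a quadratic with nonpositive leading coefficient.

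While two coordinates are fractional, move along such a line to the better endpoint in $[0,1]^C$. Each move makes a coordinate integral. Round up the last fractional coordinate, if there is one. This yields a set $D$ with $|D|\le\lceil\|z\|_1\rceil$ and $w\cdot s(D)\le w\cdot s(z)$.

Now apply the ellipsoid method to points $w\in\mathbb R^V$. Return a violated nonnegativity constraint if there is one. Otherwise, return $w'\cdot(s(D)-s(z))\ge1$ for the set $D$ just constructed. The collected system is infeasible. By Farkas' lemma, some convex combination of the collected vectors $s(D)$ is at most $s(z)$, and a linear program finds it. ∎

## Appendix C: Analysis of the reserve price

*Proof of Lemma 2.* Let $m_u=F(s,S\cup\{u\})-F(s,S)$. For every channel $u$,
$$0\le a_u(s)-m_u\le\sum_{v\text{ adjacent to }u}\theta_vs_vr_v(S).$$
For $u\notin S$, this holds because the middle term equals $\sum_v\theta_vs_vp_{uv}r_v(S)$. For $u\in S$, it holds because $m_u=0$ and $p_{uv}\le r_v(S)$.

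Let $\bar m=\max_um_u$. Each voter has at most $d$ neighbors, so
$$\Phi(s,\bar m)\le\sum_u\big(a_u(s)-m_u\big)\le dF(s,S)\le dU.$$
Hence $\bar m\ge\lambda(s)$. Thus every feasible attack has a channel with marginal gain at least $\lambda(s)$. Adding such a channel $k_a-|S|$ times proves the lemma. ∎

*Proof of Lemma 3.* Put $b=s^2\wedge s'$ and $b'=s^1\wedge s'$. Define
$$e_u=\big(a_u(s^2)-\mu\big)^+-\big(a_u(b)-\mu\big)^+\ge0,$$
so that $\sum_ue_u=\Phi(s^2,\mu)-\Phi(b,\mu)$.

Fix a feasible attack $S$, and let $S'=\{u\in S:a_u(b)>\mu\}$. For $u\in S'$, we have $a_u(s^2)-a_u(b)=e_u$. For $u\in S\setminus S'$, we have $a_u(s^2)\le\mu+e_u$. Subadditivity of $r_v$ gives
$$\begin{aligned}
F(s^2,S)&\le F(b,S')+\sum_{u\in S'}\big(a_u(s^2)-a_u(b)\big)+\sum_{u\in S\setminus S'}a_u(s^2)\\
&\le F(b,S')+(k_a-|S'|)\mu+\sum_{u\in C}e_u.
\end{aligned}$$
We have $b\le b'\le s'$ and $h(b')\le h(s^1)\le U$. Lemma 2 therefore gives
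$$F(b,S')\le F(b',S')\le h(s')-(k_a-|S'|)\lambda(b').$$
Substitute this into the previous bound. Since $\mu\ge\lambda(b')$, we may replace $(k_a-|S'|)(\mu-\lambda(b'))$ by $k_a(\mu-\lambda(b'))$. Maximizing over $S$ completes the proof. ∎

## Appendix D: Nondisjoint case

*Proof of Lemma 4.* Start with $x^{(0)}=x$. For $t=0,\dots,R-1$, let $s^{(t)}=s[x^{(t)}]$ and $H=\{u:x^{(t)}_u\ge1\}$, and define
$$b^{(t)}_v(y)=s^{(t)}_v\Big(1-\sum_{u\notin H}q_{uv}y_u\Big)^+.$$
Choose $y^{(t)}\in Y$ to minimize $\Psi(b^{(t)}(y))$. This is a linear program because $\Psi$ is admissible. Record the gain
$$\kappa_t=\Psi(s^{(t)})-\Psi\big(b^{(t)}(y^{(t)})\big).$$
Obtain $x^{(t+1)}$ by rounding each coordinate of $x^{(t)}+y^{(t)}$ up to a multiple of $1/(mR)$, which keeps encoding lengths polynomial. At the end, return the iterate $x^{(t)}$ with the smallest $\kappa_t$. Its norm exceeds $\|x\|_1$ by at most $(R-1)k_d+1\le Rk_d$.

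We first show that each round realizes a third of its recorded gain. For $u\notin H$, write $z_u=z(x^{(t)})_u$ and $z'_u=z(x^{(t+1)})_u$. Since $x_u^{(t)}<1$ and $y_u^{(t)}\le1$, we have $z'_u\ge z_u+y^{(t)}_u/2$. It follows that
$$1-q_{uv}z'_u\le(1-q_{uv}z_u)\big(1-q_{uv}y^{(t)}_u/2\big).$$
For all $w\ge0$, we have $e^{-w/2}\le\frac23+\frac13(1-w)^+$. Taking $w=\sum_{u\notin H}q_{uv}y_u^{(t)}$ yields
$$s^{(t+1)}\le\tfrac23s^{(t)}+\tfrac13b^{(t)}(y^{(t)}).$$
By monotonicity and convexity, $\Psi(s^{(t+1)})\le\Psi(s^{(t)})-\kappa_t/3$. Since $\Psi\ge0$, the smallest gain is at most $3\Psi(s[x])/R$.

Finally, $s^{(t)}\le s(H)$, so (3) gives $b^{(t)}(y^*)\le s^{(t)}\wedge s^*$. Hence
$$\Psi(s^{(t)})-\Psi(s^{(t)}\wedge s^*)\le\Psi(s^{(t)})-\Psi\big(b^{(t)}(y^*)\big)\le\kappa_t.\qquad∎$$

*Proof of Theorem 2.* Let $s^i=s[x^i]$. Then $s^2\le s^1\le s^0=s(H_0)$, so $h\le U$ at all three vectors. Lemma 2 with $S=\emptyset$ gives $k_a\lambda(s^0)\le U$. The definition of $\mu$ gives $\Phi(s^1,\mu)\le dU$.

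Apply Lemma 3 with $s'=s^*$, and bound its two error terms by Lemma 4. The output $\sigma$ satisfies
$$h(s^\sigma)\le h(s^2)\le\tau+\frac{3U}{R}+\frac{3dU}{dR}\le\tau+\frac{24\tau}{R}\le(1+\delta)\tau.$$
For the budget, $\|z(x^2)\|_1\le\|x^2\|_1\le(2d+R+dR)k_d$. This bound is an integer, and it is at most $52dk_d/\delta$ because $R\le25/\delta$. The running time follows from Lemmas 1, 4, and 5, since $d\le m$. ∎

## Appendix E: Asymmetric uncertainty

*Proof of Theorem 3.* Let profile $\theta^j$ have probability $\pi_j$, and write $F_j$ and $h_j$ for its payoff functions. Let $s^*$ and $y^*$ come from a strategy minimizing $\sum_j\pi_jh_j(s^\sigma)$. Inequality (3) and Lemma 4 remain valid, since their proofs use only the feasibility of that strategy.

In the proof of Lemma 1, compute a greedy attack $S_j$ for each profile and set
$$w_v=s_v(H)\sum_j\pi_j\theta_v^jr_v(S_j).$$
If $y^*$ violates (4), then (3) gives $\tau\ge\sum_j\pi_jF_j(s^*,S_j)>W/2$. The call with the smallest $W$ therefore yields a set $H_0$ and numbers $U_j=2F_j(s(H_0),S_j)$ with
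$$h_j(s(H_0))\le U_j,\qquad U:=\sum_j\pi_jU_j\le4\tau.$$

Define $\Phi_j$ and $\lambda_j$ from $\theta^j$ and $U_j$. Run step 2 of Algorithm 1 with $\Psi_1=k_a\sum_j\pi_j\lambda_j$. Set $\mu_j=\lambda_j(s^1)$, and run step 3 with $\Psi_2=\sum_j\pi_j\Phi_j(\cdot,\mu_j)$. Both functions are admissible. As before, $\Psi_1(s^0)\le U$ and $\Psi_2(s^1)\le dU$.

Apply Lemma 3 to each profile with $s'=s^*$, and average. The loss is at most
$$\tau+\big[\Psi_1(s^1)-\Psi_1(s^1\wedge s^*)\big]+\big[\Psi_2(s^2)-\Psi_2(s^2\wedge s^*)\big]\le\tau+\frac{6U}{R}\le(1+\delta)\tau.$$
The budget calculation is unchanged.

For a sampled prior, we may assume $\epsilon\le1$. We have $0\le h_\theta\le n$ and $|h_\theta(s)-h_\theta(s')|\le n\|s-s'\|_\infty$. Apply Hoeffding's inequality with accuracy $\epsilon/9$, and take a union bound over a grid in $[0,1]^V$ of spacing at most $\epsilon/(9n)$. With
$$O\Big(\frac{n^2}{\epsilon^2}\Big(n\log\frac{2n}{\epsilon}+\log\frac1\gamma\Big)\Big)$$
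samples, the empirical and true losses differ by at most $\epsilon/3$ at every $s$, with probability at least $1-\gamma$. Running the algorithm on the empirical prior then gives true loss at most
$$(1+\delta)(\tau+\epsilon/3)+\epsilon/3\le(1+\delta)\tau+\epsilon.\qquad∎$$

## Appendix F: Adversarial uncertainty

Both reductions have $k_d=1$ and one guard $g_i$ for each input formula. Guard edges have $(p,q)=(0,1)$, and all other edges have $q=0$. The eliminator runs the supposed algorithm and outputs the index of its least protected guard. Throughout, suppose that $i^*$ is the only satisfiable index.

### Proof of Theorem 4(a)

Take $M$, $n=M^4$, $X$, and the graphs $\Gamma_i$ as in Appendix A, now with $N=\lceil\alpha/\xi\rceil$. Create channels $u_{i,a}$ for $i\in[N]$ and $a\in[M]$. Set
$$k_a=k=\lceil(\beta+4\xi)M\rceil,\qquad\ell=\lceil(\beta+3\xi)\Delta k\rceil,\qquad A=(B+1)\Delta.$$

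Voters with $\hat\theta_v=1$ have $p=1$ on their non-guard edges. For each edge $aa'$ of $\Gamma_i$, create $\Delta$ such voters adjacent to $u_{i,a}$ and $u_{i,a'}$. For each $u_{i,a}$, create $\Delta$ such voters adjacent to it and to $g_i$. Add private voters until each $u_{i,a}$ reaches exactly $A$ voters with $\hat\theta_v=1$.

Next, for each $i$ and each of the $\Delta M$ arcs $(a,a')$ of $X$, create a *swing voter* with $\hat\theta_v=0$. If $a\ne a'$, join this voter to $u_{i,a}$ and $u_{i,a'}$ with $p=1/2$ each. If $a=a'$, use one edge with $p=3/4$. The overlap is 2. There are $O(\alpha M)$ voters, and we pad to $n$ as before.

For an attack $S$, let $I_i=\{a:u_{i,a}\in S\}$ and $E(S)=\sum_ie(I_i,I_i)$. Exactly $E(S)$ swing voters are reached with probability $3/4$, and the others are reached with probability at most $1/2$. Against exposure vector $s$, the worst-case payoff of $S$ is therefore at most
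$$F_{\hat\theta}(s,S)+\ell/2+E(S)/4.$$

Suppose that $g_{i^*}$ is protected. Delete from $S$, one at a time, any channel $u_{i^*,a}$ and any channel $u_{i,a}$ for which $a$ has a $\Gamma_i$-neighbor in $I_i$. Each deletion lowers $F_{\hat\theta}$ by at most $A-\Delta$ and lowers $E/4$ by at most $\Delta/2$. Hence it does not lower $F_{\hat\theta}(s,S)+E(S)/4-A|S|$.

After the deletions, every $I_i$ has size at most $(\beta-4\xi)M$. By (1), $e(I_i,I_i)\le(\beta-3\xi)\Delta|I_i|$. Since $F_{\hat\theta}(s,S)\le A|S|$, we obtain
$$\tau\le\tau_0:=Ak+\ell/2+(\beta-3\xi)\Delta k/4\le(B+2)\Delta k.$$

Suppose instead that $g_{i^*}$ is protected with probability at most $\xi$. Attack the channels of an independent set $I$ of size $k$ in $\Gamma_{i^*}$. By (1) and integrality, $e(I,I)\ge\ell$. Changing the preferences of $\ell$ of the corresponding swing voters gives payoff at least
$$Ak-\xi\Delta k+3\ell/4\ge\tau_0+\xi\Delta k/2.$$

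Set $c'=\xi/(4(B+2))$. For large $M$, the algorithm's loss is at most $\tau_0+\xi\Delta k/4+1<\tau_0+\xi\Delta k/2$. It therefore protects $g_{i^*}$ with probability greater than $\xi\ge\alpha/N$, so $g_{i^*}$ is not its least protected guard. Lemma 6 gives P = NP. ∎

### Proof of Theorem 4(b)

We use the following consequence of Manurangsi (2026, Theorems 6 and 7).

> For every fixed $\epsilon>0$, a formula can be mapped in time $2^{O(L^{0.9})}$ to a graph $\Gamma$ and an integer $k$ with $1/\epsilon\le k\le|V(\Gamma)|$. If the formula is satisfiable, $\Gamma$ has a $k$-clique. Otherwise, every $k$ vertices induce at most $\epsilon\binom k2$ edges.

To obtain these parameters, apply the first cited theorem, which is Dinur's PCP. It gives a bounded-occurrence gap formula with $\nu=O(L\operatorname{polylog}L)$ variables. Take disjoint copies if $\nu$ is too small. Then apply the second theorem with partial assignments to $\lceil\nu^{4/5}\rceil$ variables. The graph has $2^{O(\nu^{4/5}\log\nu)}$ vertices, and the density bound is $2^{-\Omega(\nu^{1/5})}$.

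Choose $\epsilon\le1/10$ so that $\eta=\sqrt{20\epsilon}$ satisfies $\rho\eta\le1/10$. Take $N=\lceil2\alpha\rceil$ formulas and map them to pairs $(\Gamma_i,k_i)$. Let $K=\max_ik_i$ and $t_i=\lceil K/k_i\rceil\le2K/k_i$.

Component $i$ of the game has $t_i$ channels and $t_i$ voters for each vertex of $\Gamma_i$. Join a channel to a voter with $p=1/K$ if their vertices are equal or adjacent. Join $g_i$ to every voter of the component. Set $\hat\theta\equiv0$ and $k_a=\ell=K$.

Each component has at most $M$ voters, for a bound $M=2^{O(L^{0.9})}$ that depends only on $L$ and $\epsilon$. We can therefore fix $n=M^4$ before evaluating $\alpha$, and pad to $n$ voters.

We claim that in an unsatisfiable component, at most $K$ non-guard channels and at most $K$ voters span at most $\eta^2K^2$ edges. Let $x$ and $y$ record the fractions of each vertex's channels and voters that are selected. The edge count is $t_i^2\,x^\top Zy$, where $Z$ is the adjacency matrix of $\Gamma_i$ plus the identity. Both $x$ and $y$ have entries in $[0,1]$ and sum at most $k_i$. Under these constraints, the bilinear form is maximized by indicators of two sets of size at most $k_i$. By averaging over $k_i$-subsets, their union induces at most $\epsilon\binom{2k_i}2$ edges. Hence the edge count is at most
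$$t_i^2\big(4\epsilon k_i^2+k_i\big)\le5\epsilon t_i^2k_i^2\le\eta^2K^2,$$
which proves the claim.

Suppose that $g_{i^*}$ is protected, so that component $i^*$ contributes nothing. If the adversary selects $a_i$ non-guard channels and changes $b_i$ preferences in another component, the number of edges between these channels and voters is at most
$$\min\{a_ib_i,\eta^2K^2\}\le\eta K\sqrt{a_ib_i}\le\eta K(a_i+b_i)/2.$$
The total over all components is at most $\eta K^2$. Each edge contributes at most $1/K$ to the payoff, so $\tau\le\eta K$. Since $K\ge10$, the algorithm's loss is at most $\rho\eta K+1\le K/5$.

Suppose instead that $g_{i^*}$ is protected with probability at most $1/2$. The clique in $\Gamma_{i^*}$ supplies $K$ channels and $K$ voters that are completely joined. Attacking those channels and changing those voters' preferences gives payoff at least
$$\tfrac12K\big(1-(1-1/K)^K\big)\ge\tfrac12(1-1/e)K>K/5.$$
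The algorithm must therefore protect $g_{i^*}$ with probability greater than $1/2\ge\alpha/N$, and we again have an eliminator. It runs in time $2^{O(L^{0.9})}$. By Lemma 6, 3SAT can be decided in time $2^{O(L^{0.9})}$, contrary to the assumption. ∎
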